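# On Time-Varying and Polynomial Prices in Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priced timed automata are a standard model for cost-optimal scheduling. Their optimal reachability problem is decidable for linear and concave prices, and undecidable for general nonlinear ones. We show that it is decidable when prices are periodic, piecewise-polynomial functions of absolute time, with rational data and arbitrary signs. This holds for any number of clocks and without a non-Zeno assumption, although optimal switching times may be irrational. For piecewise-affine rates and constant edge prices the problem is EXPSPACE-complete, and it is PSPACE-complete if the prices are also non-negative. We further classify all finite sets of rational polynomial prices of bounded clock values, for automata with rational guards and signed rates and edge prices. When rates and edge prices are constant, such a set is decidable exactly if its members are concave in every 0/1 direction. When they vary with time as above, it is decidable exactly if its members are affine.

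## 1 Introduction

Timed automata [1] model real-time systems by finite automata with clocks that can be tested and reset. Priced timed automata [2, 3] add a cost for waiting in a location and for taking an edge. The basic question about them is optimal reachability: how cheaply can a target location be reached?

When each location has a constant cost rate, this problem is PSPACE-complete, even with rates of both signs [7]. The reason is that the optimum is approached by runs that switch close to integer times, and such runs form a finite graph, the corner-point abstraction [7, 8]. Jurdziński and Trivedi [17] extended the method to concave prices. Exponential prices have been treated for discounting [12] and for one-clock energy problems [9]. Work on several simultaneous costs [15, 21] goes beyond corner points but keeps the rates constant.

Bhave, Krishna and Trivedi [6] began a study of the boundary between decidable and undecidable nonlinear prices. They simulated two-counter machines using quadratic prices, and reduced piecewise-linear delay prices to linear ones. For Lipschitz-continuous prices they pointed out that optima can occur at irrational points, and turned to approximate and step-bounded problems.

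Much of the nonlinearity in applications comes from *when* an action takes place. Electricity prices and solar power follow daily curves, and penalties in aircraft landing [4] depend on the landing time. Such costs have been studied in networks [20] and in machine scheduling [11]. In timed automata they defeat the corner-point method. For instance, suppose that we pay at rate $2t^2$ until a date of our choice, and then at rate $1$ until time $1$. The best date is $1/\sqrt2$, and the cost is $1-\sqrt2/3$. If the automaton has cycles, it is not even clear that runs of bounded length suffice.

In this paper we solve optimal reachability exactly for periodic piecewise-polynomial prices of absolute time. We replace corner points by a computable finite set of algebraic numbers. The key step is an induction which bounds how long a shortest optimal run can remember one fractional part in its clocks. For piecewise-affine rates and constant edge prices we determine the complexity. Here, unlike for constant rates, signs matter: negative prices raise it from PSPACE to EXPSPACE. We then determine exactly which polynomial prices of bounded clock values can be added to signed constant prices, and which to signed time-varying prices, without losing decidability.

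Section 2 defines the model and states the results. Section 3 proves the undecidability results and Section 4 the decidability results. Section 5 treats piecewise-affine rates.

## 2 Priced Timed Automata

All numbers in the input are rational and written in binary. For $S\subseteq\{1,\dots,m\}$, we write $\mathbf 1_S\in\{0,1\}^m$ for the indicator vector of $S$.

**Timed automata.** A timed automaton has finitely many locations, clocks and edges, an initial location $\ell_0$, and a target $\ell_f\ne\ell_0$ without outgoing edges. Each edge has a set of clocks to reset and a guard. A guard is a conjunction of constraints $x\sim c$ with $c\in\mathbb Q_{\ge0}$ and ${\sim}\in\{<,\le,=,\ge,>\}$. We omit location invariants, since they can be moved into the guards of incoming and outgoing edges.

A *run* consists of a path $\ell_0\xrightarrow{e_1}\ell_1\cdots\xrightarrow{e_n}\ell_n$ and *dates* $0=t_0\le t_1\le\dots\le t_n$. Clocks start at $0$. Their valuation $\nu_j$ at date $t_j$, before the resets of $e_j$, must satisfy the guard of $e_j$. The run is *accepting* if $\ell_n=\ell_f$.

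**Prices.** A *tariff* of period $P$ is a $P$-periodic function $\mathbb R_{\ge0}\to\mathbb R$, given by rational breakpoints $0=p_0<\dots<p_s=P$ and a rational polynomial on each $[p_i,p_{i+1})$. Taking $P$ large also covers non-periodic prices over a bounded horizon.

Let $\Gamma$ be a finite set of rational polynomials. A *clock price* on an edge is an expression $p(x_1,\dots,x_m)$, where $p\in\Gamma$ and the $x_i$ are clocks that the guard of the edge bounds from above.

A *priced timed automaton* has a tariff $r_\ell$ for each location, called its *rate*, and a tariff $w_e$ for each edge, called its *edge price*. These tariffs have a common period. An edge may also carry a clock price $p_e$; otherwise $p_e=0$. The cost of a run is
$$C(\rho)=\sum_{j=1}^n\Big(\int_{t_{j-1}}^{t_j}r_{\ell_{j-1}}(t)\,dt+w_{e_j}(t_j)+p_{e_j}(\nu_j)\Big).$$

We write $\mathrm{Tar}(\Gamma)$ for this class, and $\mathrm{Lin}(\Gamma)$ for the subclass in which all tariffs are constant. Thus $\mathrm{Lin}(\emptyset)$ is the class of linearly priced timed automata with prices of both signs. The prices of [6] are functions of a valuation and a delay. When they are polynomial and clocks are bounded, they are clock prices, because a clock that is reset on every edge measures the delay.

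**Definition (Cost-optimal reachability problem).** Let $\mathsf{OptCost}(\mathcal A)$ be the infimum of the costs of the accepting runs of $\mathcal A$. Let $\mathsf{OptCost}_N(\mathcal A)$ be the infimum over those with at most $N$ edges. Given $\mathcal A$ and $B\in\mathbb Q$, the problem is to decide whether $\mathsf{OptCost}(\mathcal A)\le B$.

**Summary of Our Results.** Our main result concerns automata without clock prices.

**Theorem 2.1.** *Cost-optimal reachability is decidable for $\mathrm{Tar}(\emptyset)$. The optimal cost is $\pm\infty$ or a real algebraic number, and it can be computed exactly. One can also compute an $N$ such that $\mathsf{OptCost}(\mathcal A)=\mathsf{OptCost}_N(\mathcal A)$ unless $\mathsf{OptCost}(\mathcal A)=-\infty$.*

The last assertion makes the step-bounded method of [6] complete for this class whenever costs are bounded below.

**Theorem 2.2.** *For automata in $\mathrm{Tar}(\emptyset)$ with piecewise-affine rates and constant edge prices, cost-optimal reachability is EXPSPACE-complete. It is PSPACE-complete if, in addition, all rates and edge prices are non-negative, or the number of clocks is a fixed constant at least two.*

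Call a polynomial $p$ in $m$ variables *cut-concave* if it is concave in every direction $\mathbf 1_S$, that is,
$$\sum_{i,j\in S}\partial_i\partial_j\,p\le0\quad\text{on }\mathbb R_{\ge0}^m,\qquad\text{for all }S\subseteq\{1,\dots,m\}.$$
This is weaker than concavity. For example, $y(x-y)$, which expresses the product of two consecutive delays, is cut-concave but not concave. Neither $x^2$ nor $xy$ is cut-concave.

**Theorem 2.3.** *Fix a finite set $\Gamma$ of rational polynomials.*

1. *Cost-optimal reachability for $\mathrm{Lin}(\Gamma)$ is PSPACE-complete if every member of $\Gamma$ is cut-concave, and undecidable otherwise.*
2. *Cost-optimal reachability for $\mathrm{Tar}(\Gamma)$ is decidable if every member of $\Gamma$ is affine, and undecidable otherwise.*

The undecidability proofs use rational guard constants and tariffs of both signs, as our definitions allow. For the square of a delay neither is needed (Corollary 3.5).

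## 3 Undecidability

This section proves the negative halves of Theorem 2.3.

**Register programs.** A *register program* is a finite nondeterministic flowchart over registers with values in $[0,1)$, initially $0$. It has the following instructions, in which an operand that is only read may also be a rational constant in $[0,1)$:

- $x:={?}$, which guesses a value, and $x:=y$;
- the test $x\le y$, which blocks if it fails;
- charge $g(x)$, for a rational polynomial $g$;
- test $y\le x$ and charge $f(x-y)$, where $f(a)=p(\nu+a\mathbf 1_S)$ for some $p\in\Gamma$, $\nu\in\mathbb Q_{\ge0}^m$ and $S$.

The *value* of a program is the infimum of the total charges of its terminating executions.

**Lemma 3.1.** *A register program can be translated in polynomial time into an automaton in $\mathrm{Tar}(\Gamma)$ whose optimal cost is the value of the program. All edge prices are constant. Each non-zero rate is $g'(t\bmod 1)$ for some instruction "charge $g(x)$".*

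**Proof.** We use the standard wrapping technique [16]. A register $x$ is represented by a clock $X$, and its content is the fractional part of the date of the last reset of $X$. A clock $O$ represents the constant $0$. Every location except $\ell_f$ has free self-loops that reset any one of these clocks when it equals $1$ or $2$. These loops preserve the contents of the registers.

An edge is taken *at $x$* if it requires $X\in\{0,1,2\}$, and at a constant $c$ if it requires $O\in\{c,1+c\}$. We use parallel edges for these disjunctions. Such an edge can only be taken at a date with the stated fractional part. If the self-loops are taken when possible, it is available at every such date. Let $z$ be an auxiliary clock.

- $x:={?}$ is an unguarded edge resetting $X$, and $x:=y$ is an edge at $y$ resetting $X$.
- The test $x\le y$ is an edge at $0$ resetting $z$, then an edge at $x$, then an edge at $y$ with guard $z<1$.
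- To charge $g(x)$, take an edge at $0$ with price $g(0)$, resetting $z$. It leads to a location with rate $g'(t\bmod1)$, which is left at $x$ with guard $z<1$.
- To charge $f(x-y)$, first test $y\le x$. Enter a location where unguarded self-loops can reset each of the auxiliary clocks $z_1,\dots,z_m$. Leave it at $y$, requiring $z_i=\nu_i$ for $i\in S$ and resetting $z$. In the next location only the $z_i$ with $i\notin S$ have such unguarded loops. Leave it at $x$, requiring $z<1$, $z_i=\nu_i$ for $i\notin S$, and $z_i\le\nu_i+1$ for $i\in S$. This last edge has clock price $p(z_1,\dots,z_m)$, which equals $f(x-y)$.

All other prices are zero. Accepting runs and terminating executions then have the same set of costs. ∎

We say that a program *can charge* $\Psi(a)$ if it has a loop-free fragment, changing only scratch registers, whose minimum cost is $\Psi(a)$.

**Definition (Halving gadget).** Let $\eta\in(0,1)$ be rational, and let $\Phi$ be a rational polynomial that can be charged on $[0,\eta]$. A *halving gadget* is a loop-free fragment that replaces the content $a\in[0,\eta]$ of a register by some $b\le a$, and otherwise changes only scratch registers. Its minimum cost for given $a$ and $b$ must be
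$$\Phi(a)-\Phi(b)+D(a,b),$$
where $D$ is continuous and non-negative on $\{0\le b\le a\le\eta\}$ and vanishes exactly when $b=a/2$.

Penalising an incorrect simulation is the idea used in [6]. The term $\Phi$ allows correct steps to have a cost as well.

**Lemma 3.2.** *For programs built from a fixed halving gadget, charges of $\Phi$, affine charges, assignments and tests, it is undecidable whether the value is at most $3\Phi(\eta)$.*

**Proof.** We reduce from non-halting of deterministic two-counter machines [19]. Their instructions are increments, halt, and "if $c_i=0$ then jump, else decrement $c_i$ and jump".

Registers $a_0,a_1,a_2$ are first set to $\eta$. They encode the counters by $a_i=2^{-c_i}a_0$. An instruction on $c_i$ halves $a_0$ and the register of the other counter once each. In addition:

- an increment halves $a_i$ twice;
- a zero branch begins with the test $a_0\le a_i$, and halves $a_i$ once;
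- a decrement branch leaves $a_i$ unchanged, and ends with the test $a_i\le a_0$.

If all halvings are exact, these tests admit exactly the correct branch. Before any instruction, including halt, the program may terminate by charging $\Phi(a_0)+\Phi(a_1)+\Phi(a_2)+a_0$. It has no other way to terminate.

By telescoping, a terminating execution costs at least $3\Phi(\eta)+\sum D+a_0$. Here the sum ranges over all halvings, and $a_0$ is the final content of that register. If the machine does not halt, simulating $n$ instructions exactly costs $3\Phi(\eta)+\eta2^{-n}$. The value is then $3\Phi(\eta)$.

Suppose that the machine halts after $n$ instructions, but that some sequence of executions has costs tending to $3\Phi(\eta)$. Truncate each execution after $n+1$ instructions if it is longer. Pass to a subsequence in which the truncations follow the same branches and the contents of $a_0,a_1,a_2$ along them converge. In the limit every $D$ vanishes, and every test still holds because tests are weak inequalities. So the limit is a correct simulation and has at most $n$ instructions. Hence no truncation occurred, and the final $a_0$ tends to a number at least $\eta2^{-n}$. This is a contradiction, so the value exceeds $3\Phi(\eta)$. ∎

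**Lemma 3.3.** *If some $p\in\Gamma$ is not cut-concave, there is a halving gadget in which every instruction "charge $g(x)$", including those used to charge $\Phi$, is affine.*

**Proof.** There are a rational $\nu\ge0$ and a set $S$ such that $f(a)=p(\nu+a\mathbf 1_S)$ has $f''(0)>0$. Choose a rational $\eta\in(0,1)$ with $f''>0$ on $[0,\eta]$. Put $h(a)=f(a)-f(0)-f'(0)a$. Using affine charges, a program can charge $h(x-y)$.

Define an operator $T$ on polynomials by $(T\Psi)(a)=2\Psi(a/2)$. For $0\le x-y\le\eta$, a program can guess a division of $[y,x]$ into $2^n$ intervals and charge $h$ on each length. By convexity the minimum cost is $(T^nh)(x-y)$. So every finite sum of polynomials $T^nh$ can be charged.

Let $W$ be the rational span of the $T^nh$, and let $e$ be its dimension. Then $h,Th,\dots,T^{e-1}h$ is a basis of $W$. Members of $W$ have no constant or linear term, and $T$ multiplies $a^j$ by $2^{1-j}$. Hence $T^n\to0$ on $W$, and $I-T$ is invertible on $W$. Put
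$$R=h+Th+\dots+T^{e-1}h,\qquad \Phi=(I-T)^{-1}R.$$
For every $n\ge1$ we have $\Phi=(R+T^n\Phi)+TR+\dots+T^{n-1}R$. For large $n$, all coordinates of $R+T^n\Phi$ in the basis are positive. After multiplying $R$ and $\Phi$ by a common positive integer, both are therefore non-empty sums of polynomials $T^jh$. So both can be charged, and $\Phi$ is strictly convex on $[0,\eta]$.

The gadget charges $R(a)$, guesses $b\le a$, charges $\Phi(a-b)$, and stores $b$. Since $R(a)=\Phi(a)-2\Phi(a/2)$, its minimum cost has the required form with
$$D(a,b)=\Phi(b)+\Phi(a-b)-2\Phi(a/2).$$
By strict convexity, $D\ge0$, with equality exactly when $b=a/2$. ∎

**Lemma 3.4.** *If some $p\in\Gamma$ is not affine, there is a halving gadget.*

**Proof.** A symmetric matrix $H$ is determined by the numbers $\mathbf 1_S^{\top}H\mathbf 1_S$ with $|S|\le2$. Applying this to the Hessian of $p$, we find a rational $\nu\ge0$ and a set $S$ such that $f(a)=p(\nu+a\mathbf 1_S)$ has $f''(0)\ne0$. By Lemma 3.3 we may assume $f''(0)<0$. Choose a rational $\eta\in(0,1/4)$ with $f''<0$ on $[0,4\eta]$.

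We use prices to impose additive constraints, a known source of undecidability [5]. For $\lambda\in\{1,2\}$, $a\in[0,\eta]$ and $c\in[3\eta,4\eta]$, let
$$E_\lambda(a,c)=-\int_{(4\eta-c)/\lambda}^{a}\ \int_{4\eta-\lambda s}^{c}f''(u-s)\,du\,ds.$$
Throughout the integration $u-s\in[0,4\eta]$, and the inner and outer intervals have the same orientation. Hence $E_\lambda\ge0$, with equality exactly when $c+\lambda a=4\eta$. Integrating gives $E_\lambda(a,c)=f(c-a)+\alpha(a)+\beta(c)$ for rational polynomials $\alpha$ and $\beta$. So $E_\lambda$ can be charged.

The gadget guesses $c\in[3\eta,4\eta]$ and $b\le a$, charges $E_1(a,c)+E_2(b,c)$, and stores $b$. Take $\Phi=0$ and $D(a,b)=\min_c\big(E_1(a,c)+E_2(b,c)\big)$. This function is continuous, and it vanishes exactly when $a=2b$. ∎

Lemmas 3.1–3.3 give the negative half of Theorem 2.3(1). Using Lemma 3.4 in place of Lemma 3.3 gives that of Theorem 2.3(2).

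**Corollary 3.5.** *Consider timed automata with integer guards and free edges, in which each location charges either $0$ or $\tau^2$ for a delay $\tau$ between consecutive edges. It is undecidable whether the optimal cost is at most $6$.*

**Proof.** In Lemma 3.3 take $p(x)=x^2$, $\nu=0$ and $\eta=1/2$. Then $R=a^2$ and $\Phi=2a^2$, and no affine charges are needed. In Lemma 3.2 replace the final term $a_0$ by $a_0^2$, which does not affect the argument.

In the translation of a charge $f(x-y)$, delete the self-loops of the second location. The stay there lasts less than one time unit, so a clock that misses its reset at $1$ can be reset at $2$. The clock price is now the square of the delay in that location. Finally, doubling all guard constants makes them integers and turns the budget $3/2$ into $6$. ∎

## 4 Decidable Subclasses

We rescale time so that guard constants, breakpoints and the period are integers. This preserves degrees, signs and cut-concavity. We also set $r_{\ell_f}=0$, which changes no cost.

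**Phase systems.** A *phase system* has a finite set $Q$ of states, an initial state, final states, and $k\ge1$ registers $x_1,\dots,x_k$ with values in $[0,1]$, initially $0$. A *configuration* is a state together with the register contents.

There are finitely many transitions $(q,\varphi,Y,g,q')$. Here $\varphi$ is a conjunction of weak inequalities between $0,1,x_1,\dots,x_k$ and a variable $\theta$. The set $Y$ consists of registers, and $g$ is a rational polynomial in $x_1,\dots,x_k,\theta$. A *step* chooses a *phase* $\theta\in[0,1]$ satisfying $\varphi$, pays $g$, and writes $\theta$ into the registers of $Y$.

A run may start in any configuration, and its *length* is its number of steps. It is *accepting* if it leads from the initial configuration to a final state. The system is *unary* if every $g$ depends only on $\theta$.

**Lemma 4.1.** *For $\mathcal A\in\mathrm{Tar}(\Gamma)$ one can construct a phase system whose infimum over accepting runs is $\mathsf{OptCost}(\mathcal A)$. It has exponentially many states and transitions, and one more register than $\mathcal A$ has clocks. It is unary if $\mathcal A$ has no clock prices. The cost of each of its accepting runs of length $n$ is a limit of costs of accepting runs of $\mathcal A$ with at most $n$ edges.*

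**Proof.** This is the region construction [1] with the usual passage to closures [7]. Add a clock $u$ that is reset on every edge, and add $u\ge0$ to every guard. This will keep the dates in order. Let $c$ be the largest guard constant.

Write the current date as $n+\theta$, with $n\in\mathbb N$ and $\theta\in[0,1)$. Write the date of the last reset of clock $i$ as $n-m_i+x_i$, with $m_i\in\mathbb N$ and $x_i\in[0,1)$. The value of the clock is then $m_i+\theta-x_i$, and it exceeds $c$ if $m_i>c$.

A state records the location, $n\bmod P$, the numbers $\min(m_i,c+1)$, and the order type of $(0,x_1,\dots,x_k)$. States with location $\ell_f$ are final and have no transitions. Put $R_\ell(\theta)=\int_n^{n+\theta}r_\ell$, which is a polynomial on $[0,1]$ determined by $n\bmod P$. There are two kinds of transitions from a state with location $\ell$.

- A *tick* increments $n$ and all $m_i$. It has phase $0$, writes nothing, and costs $R_\ell(1)$.
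- Let $e$ be an edge from $\ell$ to $\ell'$. Take an order type of $(0,x_1,\dots,x_k,\theta)$ in $[0,1)$ that extends the recorded one and makes the guard of $e$ true. There is a transition whose constraint is this order type with $<$ weakened to $\le$. It performs the resets of $e$, updates the state, and costs
$$R_\ell(\theta)-R_{\ell'}(\theta)+w_e(n+\theta)+p_e\big((m_i+\theta-x_i)_i\big).\tag{1}$$

In (1), $w_e$ stands for its polynomial piece on $[n,n+1)$. The clocks in $p_e$ are bounded by the guard, so their $m_i$ are recorded exactly.

Call a run from the initial configuration *strict* if all its phases are below $1$ and each edge step realises exactly its order type. Strict accepting runs correspond to accepting runs of $\mathcal A$. The costs agree because the terms $R_\ell$ add up to the integrals of the rates.

Since $[0,1)$ is dense and has no maximum, every path of transitions from the initial state carries a strict run. Let $\boldsymbol\theta^\circ$ be its vector of phases, and let $\boldsymbol\theta$ be that of any run along the same path from the initial configuration. Then $(1-\lambda)\boldsymbol\theta+\lambda\boldsymbol\theta^\circ$ is strict for $0<\lambda\le1$. So every accepting run is a limit of strict ones, and the costs converge. ∎

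**Sliding.** Let $h:[0,1]\to[0,1]$ be non-decreasing and fix $0$ and $1$. Applying $h$ to all values in a run $\sigma$ gives a run $h\sigma$ with the same transitions. The *levels* of a run are the values in $(0,1)$ that occur in it, as phases or as register contents. In particular, a level may be *slid* anywhere in the closed interval between its two neighbours, counting $0$ and $1$ as neighbours.

For a finite set $Z$ with $\{0,1\}\subseteq Z\subseteq[0,1]$, let $\mathcal G_Z$ be the finite weighted graph of the configurations and steps whose values all lie in $Z$. Its *value* is the infimum of the costs of its accepting paths. This value is at least $\mathsf{OptCost}(\mathcal A)$.

We use the following standard fact for the complexity bounds. With rational weights in binary, the value of a graph can be compared with a rational number in space polylogarithmic in the size of the input. Indeed, clearing denominators and repeated min-plus squaring solve this problem in uniform NC, including the detection of negative cycles. If the graph is itself generated in space $s$, the comparison therefore takes space $s^{O(1)}$.

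### 4.1 Proof of Theorem 2.1

Fix a unary phase system. For $K\in\mathbb N$, consider all non-constant functions $G$ that are sums of at most $K$ transition costs, with repetitions allowed. Let $Z(K)$ consist of $0$, $1$, and the zeros in $(0,1)$ of their derivatives.

Let $d\ge1$ bound the degrees of the transition costs. Multiply their derivatives by a common denominator, and let $H\ge1$ bound the absolute values of the resulting integer coefficients. Then
$$|Z(K)|\le s(K):=2+d\,(2KH+1)^d.$$

**Lemma 4.2 (Rounding).** *For every run $\sigma$ of length at most $K$ there is a non-decreasing map $h:[0,1]\to Z(K)$, fixing $0$ and $1$, such that $C(h\sigma)\le C(\sigma)$.*

**Proof.** Let $v_1<\dots<v_r$ be the levels of $\sigma$. Choose images $0\le v_1'\le\dots\le v_r'\le1$ that minimise the cost of the resulting run and, subject to that, minimise $\sum v_i'$. They exist by compactness.

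Any level $v$ of the resulting run can be slid a little in both directions. Sliding it to $v'$ changes the cost by $G(v')-G(v)$, where $G$ is the sum of the cost functions of the steps with phase $v$. If $G$ were constant, we could lower $\sum v_i'$. So $G$ is non-constant and $G'(v)=0$, which gives $v\in Z(K)$. Extend $v_i\mapsto v_i'$ to a step function $h$. ∎

A bound on the length of a run thus gives a finite set of phases. Conversely, a finite set of phases bounds the length of a run without repeated configurations. The next lemma combines the two implications by an induction on the number of values that stay in the registers throughout a run. Define
$$N_{k+1}=0,\qquad N_m=|Q|\,\big(2k+s(N_{m+1})\big)^k\quad(0\le m\le k),\qquad N=N_0.$$
Taking logarithms in this recurrence gives
$$\log N\le(2kd)^{O(k)}\log(2|Q|H).\tag{2}$$

A configuration is *useful* if it lies on an accepting run. Every configuration on a run between useful configurations is useful. A *negative cycle* is a run of negative cost from a useful configuration to itself. A run is *irreducible* if every shorter run with the same first and last configurations has strictly greater cost. Segments of irreducible runs are irreducible.

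**Lemma 4.3 (Shortening).** *If there is no negative cycle of length at most $N$, then every irreducible run between useful configurations has length less than $N$.*

**Proof.** Say that a configuration *holds* $v$ if one of its registers contains $v$. We prove the following claim for $m=k+1,k,\dots,0$.

> Let $\rho$ be an irreducible run of length at most $N$ between useful configurations. Suppose that there is a set $\Pi$ of $m$ values, each held by every configuration of $\rho$. Then $\rho$ has at most $N_m$ configurations, counted with repetitions.

For $m=k+1$ there is no such run. Let $m\le k$, and let $n$ be the length of $\rho$.

Call a run a *competitor* if it has the same transitions and the same first and last configurations as $\rho$, and all its configurations hold all values of $\Pi$. The phase vectors of the competitors form a non-empty compact set. Choose a competitor $\sigma$ of minimum cost and, subject to that, of minimum sum of phases. It is irreducible, since it has the length of $\rho$ and no greater cost. Write $c_0,\dots,c_n$ for its configurations. Step $j$ leads from $c_{j-1}$ to $c_j$, with phase $\theta_j$ and cost function $g_j$.

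Let $v\in(0,1)$ be held by some $c_j$, but by neither $c_0$ nor $c_n$. In particular $v\notin\Pi$. Take a maximal block $c_a,\dots,c_b$ of consecutive configurations holding $v$. Then $0<a\le b<n$, $\theta_a=v$ and $\theta_{b+1}\ne v$. The block is an irreducible run whose configurations all hold the values of $\Pi\cup\{v\}$. By induction,
$$b-a+1\le N_{m+1}.$$

Let $J=\{j:a\le j\le b,\ \theta_j=v\}$, and replace $\theta_j$ by $v'$ for all $j\in J$. Since $c_{a-1}$ does not hold $v$, this replaces every occurrence of $v$ in steps $a,\dots,b+1$ and in configurations $c_a,\dots,c_b$. Since $c_{b+1}$ does not hold $v$, nothing else changes. For $v'$ close to $v$, all comparisons keep their outcomes, so the result is a competitor.

Its cost differs from that of $\sigma$ by $G(v')-G(v)$, where $G=\sum_{j\in J}g_j$. If $G$ were constant, taking $v'<v$ would contradict the choice of $\sigma$. So $G$ is non-constant and $G'(v)=0$. As $|J|\le N_{m+1}$, we obtain $v\in Z(N_{m+1})$.

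The configurations of $\sigma$ therefore hold at most $2k+s(N_{m+1})$ different values in total. So at most $N_m$ distinct configurations occur. None occurs twice: the cycle between two occurrences would have length at most $N$, hence non-negative cost, and removing it would contradict irreducibility. Thus $n+1\le N_m$, which proves the claim.

For $m=0$ the claim excludes irreducible runs of length exactly $N$ between useful configurations. A longer one would have such a run as a prefix. ∎

**Lemma 4.4.** *For every finite $Z$ with $Z(N)\subseteq Z\subseteq[0,1]$, the value of $\mathcal G_Z$ equals the infimum over all accepting runs of the phase system. If it is finite, it is attained by a run of length less than $N$.*

**Proof.** Suppose first that there is a negative cycle $\sigma$ of length at most $N$. Take $h$ from Lemma 4.2, and apply it both to $\sigma$ and to an accepting run through the first configuration of $\sigma$. We obtain a negative cycle on an accepting path of $\mathcal G_Z$. So both quantities are $-\infty$.

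Otherwise, take any accepting run. Among the runs with the same endpoints and no greater cost, choose a shortest one. It is irreducible, so its length is less than $N$ by Lemma 4.3. Lemma 4.2 turns it into an accepting path of $\mathcal G_Z$ of the same length and no greater cost. There are only finitely many such paths. ∎

**Proof of Theorem 2.1.** Construct the phase system of Lemma 4.1, the number $N$, and the finite set $Z(N)$ of real algebraic numbers. The graph $\mathcal G_{Z(N)}$ has real algebraic weights, which can be added and compared exactly. The Bellman–Ford algorithm computes its value, which is $\mathsf{OptCost}(\mathcal A)$ by Lemma 4.4. The assertion about $\mathsf{OptCost}_N$ follows from the last sentences of Lemmas 4.1 and 4.4. ∎

The argument also applies to sinusoidal rates, for which [6] suggests Taylor approximations.

**Corollary 4.5.** *Cost-optimal reachability is decidable for automata with constant rational edge prices, no clock prices, and rates that are rational linear combinations of the functions $\cos(2\pi jt/P)$ and $\sin(2\pi jt/P)$, where $j\in\mathbb N$ and $P$ is rational.*

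**Proof.** Lemmas 4.1–4.4 only need the transition costs to be continuously differentiable and the sets $Z(K)$ to be finite. We may then take $s(K)=|Z(K)|$. Here each $G'$ is a trigonometric polynomial in $2\pi\theta/P$ with algebraic coefficients. So $Z(K)$ is finite and computable, each $v\in Z(K)$ being specified by the algebraic number $e^{2\pi iv/P}$ and a rational approximation.

After multiplication by $2\pi/P$, each comparison in the algorithm asks for the sign of a number $\alpha+\beta$. Here $\alpha$ is real algebraic, and $\beta$ is a rational combination of numbers $2\pi v/P$ with $v\in Z(N)$. So $e^{i\beta}$ is a computable algebraic number. If $\alpha\ne0$, then $\alpha+\beta\ne0$ by the Hermite–Lindemann theorem. If $\alpha=0$, the sum vanishes exactly when $e^{i\beta}=1$ and $|\beta|<1$. A non-zero sign is found by numerical approximation. ∎

### 4.2 Proof of Theorem 2.3

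It remains to prove the positive halves.

For part 1, we adapt the argument for concave prices [17]. It is known in optimisation that concavity in suitable directions is enough to force an optimum at a vertex [22].

Let $\mathcal A\in\mathrm{Lin}(\Gamma)$ with $\Gamma$ cut-concave, and slide a level $v$ of an accepting run of its phase system. In a step with phase $v$, the arguments of $p_e$ in (1) move in a direction $\mathbf 1_S$, where $S$ selects the arguments with $x_i\ne v$. In any other step they move in a direction $-\mathbf 1_S$, where $S$ selects those with $x_i=v$. The arguments stay non-negative, because accepting runs are limits of strict ones. The other terms of (1) are affine.

The total cost is therefore concave in the position of the level. So the level can be slid to one of its neighbours without increasing the cost, and this reduces the number of levels. Hence $\mathsf{OptCost}(\mathcal A)$ is the value of $\mathcal G_{\{0,1\}}$. This graph can be generated in polynomial space, so the problem is in PSPACE. Hardness holds already without prices [1].

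For part 2, let $\Gamma$ be affine. Each cost (1) has the form $g(\theta)+\sum_ia_ix_i$. Using fresh states, precede the transition by one step for each $i$. This step requires $\theta=x_i$, writes nothing, and costs $a_i\theta$. The transition itself now costs $g(\theta)$. The system is then unary, and we compute its infimum by Lemma 4.4. ∎

## 5 Piecewise-Affine Rates

This section proves Theorem 2.2. Both PSPACE lower bounds follow from the PSPACE-hardness of reachability with two clocks [13].

### 5.1 Upper Bounds

The transition costs now have degree at most $d=2$, and $\log|Q|$ and $\log H$ are polynomial in the input size. The set $Z(K)$ is contained in the set of fractions in $[0,1]$ with denominator at most $KH$. The graph on these fractions can be generated in space polynomial in the input size and $\log K$. By (2) and Lemma 4.4, taking $K=N$ gives an EXPSPACE algorithm. For a fixed number of clocks it gives a PSPACE algorithm.

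For non-negative prices, membership in PSPACE follows in the same way from Lemma 4.2 and the next lemma.

**Lemma 5.1.** *If all rates and edge prices are non-negative and the target is reachable, then the phase system has an optimal accepting run of singly exponential length.*

**Proof.** Scale the prices so that the one-sided limits of all rates at integers are integers. Some accepting path has fewer than $|Q|$ transitions. So the optimal cost is at most some singly exponential integer $U$. It is non-negative, and hence attained by Lemma 4.4.

Fix the transitions of an optimal run, and among the optimal runs with these transitions choose $\sigma$ with minimum sum of phases. Let $v_1<\dots<v_r$ be its levels, and put $v_0=0$ and $v_{r+1}=1$.

As a limit of strict runs, $\sigma$ has non-decreasing dates. Let $\ell(t)$ be its location at time $t$, with $\ell(t)=\ell_f$ after the last date. The cost of $\sigma$ is the sum of its edge prices and $\int_0^1f$, where
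$$f(\theta)=\sum_{n\ge0}r_{\ell(n+\theta)}(n+\theta).$$
In particular $\int_0^1f\le U$. On $(v_i,v_{i+1})$ the function $f$ agrees with an affine function $f_i(\theta)=a_i(1-\theta)+b_i\theta$, where $a_i,b_i\in\mathbb N$.

Sliding $v_i$ to $v'$ changes the cost by $\int_{v_i}^{v'}(f_{i-1}-f_i)$. By the choice of $\sigma$, the affine function $f_{i-1}-f_i$ is not identically zero, vanishes at $v_i$, and is increasing. This has two consequences.

First, $f$ extends to a continuous concave function on $[0,1]$. It is non-negative and has integral at most $U$, so $f\le2U$.

Second, $a_{i-1}<a_i$ and $b_{i-1}>b_i$. Hence $a_i\ge i$ and $b_i\ge r-i$. Taking $i=\lfloor r/2\rfloor$ gives $\lfloor r/2\rfloor\le2U$.

So $\sigma$ uses at most $4U+3$ values. It contains no negative cycle, and removing its cycles leaves an optimal run of length less than $|Q|(4U+3)^k$. ∎

### 5.2 Lower Bound

The following problem is EXPSPACE-hard, by the simulation of tapes by counters [14]. The input is a number $n$ in unary and a deterministic three-counter machine whose counters start at $0$ and stay below $2^{2^n}$. The question is whether the machine accepts.

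We simulate the machine by a register program that only charges polynomials of degree at most two in single registers. By Lemma 3.1, this gives an automaton with piecewise-affine rates, constant edge prices and no clock prices.

As in Lipton's construction [18], we build large counters from smaller ones by repeated squaring. Here correctness is enforced only by prices, some of them negative. We must therefore ensure that an error in a small counter costs more than it can gain in the large counters built from it.

**Cells and faults.** For $0\le j\le n$ put $M_j=2^{2^j}$ and $\kappa_j=22^{\,n-j}$. A *cell of rank $j$* is a counter modulo $M_j$ with four operations: reset, increment, decrement and zero test. We implement these operations by procedures.

A *history* of rank $j$ is a finite sequence of completed calls to these procedures, starting from the initial register contents. Its cost is the total charge incurred during the calls.

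An *explanation* of a history assigns to each call an *input* in $\{0,\dots,M_j-1\}$. For a zero test, the input must agree with the answer returned. The *output* of the call is the result of applying the operation to its input. A call is *faulty* if its input differs from the output of the previous call on the same cell.

**Lemma 5.2.** *Any fixed number of cells of rank $j\le n$ can be implemented by procedures of size polynomial in $n$ such that:*

1. *every sequence of operations has a history of cost $0$ that returns the answers of true counters started at $0$;*
2. *every history has an explanation for which its cost is at least $\kappa_j$ times the number of faulty calls.*

**Proof.** A cell of rank $0$ is a register with content $0$ or $1/2$. Its operations are exact and free.

*Construction for rank $j+1$.* Put $M=M_{j+1}=M_j^2$ and $w=2\kappa_{j+1}$. A cell is a register $x$, which is meant to contain $i/M$ when the cell contains $i$.

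All cells of rank $j+1$ share a fixed number of cells of rank $j$. These serve as the digits of counters $I,A_1$ modulo $M$, of counters $A_2,J$ modulo $M^2$, and of some auxiliary counters. The four operations extend to such counters digit by digit. The basic procedure is:

> **Check**$(x)$: reset $A_1$, $A_2$ and $J$. Then repeat the following *round*.
>
> - Add $I$ to $A_1$, and let $\alpha\in\{0,1\}$ be the carry.
> - Add $I^2$ to $A_2$, and let $\beta\in\{0,1\}$ be the carry.
> - Charge $w\,(x^2-2\alpha x+\beta)$.
> - Increment $J$, and stop if $J=0$.

The additions use repeated increments, with two nested loops for $I^2$. A carry is recorded in the finite control when an increment produces zero. Each addition first resets its auxiliary counters, and it restores $I$. So on true counters a round has the stated effect from any contents. The carries spread the charges evenly over the rounds, as in Bresenham's line algorithm [10].

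An operation on the cell $x$ has five stages:

1. Reset $I$ and increment it any number of times.
2. Call Check$(x)$.
3. Apply the operation to $I$, remembering the answer if it is a zero test.
4. Execute $x:={?}$.
5. Call Check$(x)$.

At most one operation of each rank is active at a time. Its return address is stored as a rational constant in one register per rank. Each rank thus adds a constant number of instructions and registers, with coefficients of $O(n)$ bits.

*The cost of a block of rounds.* Call the charges displayed in Check the *direct* charges. Consider $m$ consecutive rounds of one Check, executed on true counters with $I=i$. Put $y=i/M$. Let $\Delta_1$ and $\Delta_2$ be the initial minus the final contents of $A_1$ and $A_2$. Then $\sum\alpha=my+\Delta_1/M$ and $\sum\beta=my^2+\Delta_2/M^2$. So the direct charges add up to
$$w\Big(m(x-y)^2-\frac{2x\Delta_1}{M}+\frac{\Delta_2}{M^2}\Big)\ \ge\ -3w.\tag{3}$$
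For a complete Check we have $m=M^2$ and $\Delta_1=\Delta_2=0$. The total is then
$$w\,(Mx-i)^2.\tag{4}$$

*Property 1.* Choose $I=Mx$ in stage 1 and $x=I/M$ in stage 4. By induction, the calls of rank $j$ can be executed correctly at total cost $0$. The direct charges add up to $0$ by (4).

*Property 2.* A history of rank $j+1$ contains a history of rank $j$. By induction, the latter has an explanation with some number $F$ of faulty calls, and it costs at least $\kappa_jF$. The control flow is then that of an execution on true counters with arbitrary initial contents, except that a cell is overwritten just before each faulty call on it.

Call an operation of rank $j+1$ *clean* if it contains no faulty call of rank $j$. Give it as input the value $i$ of $I$ after stage 1. Its output $i'$ is then the value of $I$ after stage 3. By (4), its direct charges are $w(Mx-i)^2+w(Mx'-i')^2$, where $x$ and $x'$ are the old and new contents of the register.

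Give every other operation any input that agrees with its answer. Suppose that such an operation contains $\phi\ge1$ faulty calls. At most $\phi$ of its rounds contain one, and each of these rounds has direct charge at least $-w$. The other rounds form at most $\phi+2$ blocks to which (3) applies. Its direct charges are therefore at least
$$-w\phi-3w(\phi+2)\ \ge\ -10w\phi.$$

A fault of rank $j+1$ is a mismatch between two consecutive operations on one cell. There are at most $F$ operations that are not clean, so at most $2F$ mismatches involve one. Let $F'$ be the number of mismatches between two clean operations.

In such a mismatch, the last Check of the first operation and the first Check of the second use the same $x$ and distinct integers $i_1,i_2$. Their direct charges are
$$w(Mx-i_1)^2+w(Mx-i_2)^2\ \ge\ w/2=\kappa_{j+1}.$$
Different mismatches use different Checks, and all other Checks in clean operations have non-negative total direct charge. The whole history therefore costs at least
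$$\kappa_jF-10wF+\kappa_{j+1}F'=\kappa_{j+1}(2F+F').$$
It has at most $2F+F'$ faults of rank $j+1$, as required. ∎

**Proof of Theorem 2.2.** Only EXPSPACE-hardness remains. The program resets three cells of rank $n$, simulates the counter machine on them, and terminates when the machine accepts. By Lemma 5.2(2), no terminating execution has negative cost.

If the machine accepts, Lemma 5.2(1) gives a terminating execution of cost $0$. If it does not, every explanation of a terminating execution contains a faulty call, so the execution costs at least $\kappa_n=1$. Thus it is EXPSPACE-hard even to distinguish $\mathsf{OptCost}=0$ from $\mathsf{OptCost}\ge1$. ∎

Applied to a machine that counts up to $M_n-1$, this construction gives an automaton with optimal cost $0$ in which every accepting run of cost below $1$ has at least $M_n-1$ edges. So the doubly exponential growth in (2) is unavoidable.

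## 6 Conclusion and Future Work

We have shown that optimal reachability can be solved exactly for periodic piecewise-polynomial prices of absolute time, and we have determined its complexity for piecewise-affine rates with constant edge prices. For polynomial prices of bounded clocks, with signed tariffs and rational guards, we have located the boundary of decidability. It is cut-concavity when tariffs are constant, and affinity when they vary.

Three questions are not settled here. The first is the exact complexity for rates of higher degree, where our algorithm compares long sums of algebraic numbers. The second is the analogue of Theorem 2.3 when all prices must be non-negative; Corollary 3.5 gives one undecidable case. The third is whether Theorem 2.1 extends to non-periodic polynomial tariffs over an unbounded horizon.
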